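# Minority Collective Action With Few Majority Samples: An Exact Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

A minority can make a firm's classifier fairer by relabeling its own data, but it must first learn how the majority will be treated. Ben-Dov et al. observed that ten majority samples can serve about as well as all of them. We determine what such samples are worth in the worst case. In our model the firm deploys the Bayes classifier on $K$ feature profiles of comparable mass. The collective knows everything except the majority's label probabilities, and any number of its members may flip.

With $n$ majority samples and $K^{1-1/D}\ll n\ll K^{1-1/(D+1)}$, we compute the minimax statistical parity violation up to $o(1)$. Above the floor that full knowledge would leave, it is a weighted sum of errors of best degree-$D$ polynomial approximation to a step function. For a symmetric family of populations with enough minority-only profiles, the same formula gives the minimax equalized odds violation for even $D$. In this family, violation $\varepsilon$ takes $K^{1-\Theta(1/\log(1/\varepsilon))}$ samples, whereas every rule that ranks members and flips the top ones needs $K^{1-O(\varepsilon)}$.

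## 1 Introduction

Firms train classifiers on data supplied by their users, which gives organized users some control over what is learned [2]. Ben-Dov, Samadi, Sanyal and Ţifrea [1] turn this control into a fairness method. Members of a minority score themselves using majority data, and the highest-scoring members change their labels from 0 to 1.

The method needs labeled data from a group that takes no part in the action. Experiments suggest that very little is required: ten majority samples give nearly the same fairness–error front as full access [1, Figure 5]. This paper asks how much fairness any minority collective can guarantee from $n$ majority samples, and whether ranking is a good way to use them.

For example, suppose a lender decides separately on each of many applicant profiles. The minority controls the decision on profiles it has to itself, and it wants to use them to match the majority's acceptance rate. That rate is hard to predict. A profile with repayment probability just above the lender's threshold is accepted, one just below is rejected, and a small sample cannot tell them apart.

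However, the minority also has some members on the majority's profiles, and their labels shift the thresholds. If these shifts are random, the acceptance rate becomes a smoother function of the unknown probabilities. The collective can therefore spend flips to make the firm predictable. We show that this is asymptotically optimal when the shifts have the right distribution.

### 1.1 Our contributions

All results concern the model of Section 2: a Bayes classifier, $K$ profiles of comparable mass, and known feature distributions.

**The exact value of majority samples.** Theorem 4.1 gives the minimax statistical parity (SP) violation for every such population. As a function of $\log n/\log K\in(0,1)$, it is asymptotically a staircase whose drops can occur only at $1/2,2/3,3/4,\dots$. The lower bound covers all relabeling strategies, and the strategy of Section 3 attains it.

**Equalized odds.** For symmetric populations with enough minority-only profiles, Theorem 4.3 determines the minimax equalized odds (EqOd) violation on every second step and brackets it on the others. Without minority-only profiles, $\Omega(K)$ samples can be necessary to compete with a fully informed collective (Proposition 5.2).

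**Limitations of ranking.** On the symmetric populations, every strict ranking of profiles leaves a constant worst-case violation when $n=o(K)$. Rankings with ties need $K^{1-O(\varepsilon)}$ samples to reach violation $\varepsilon$ (Proposition 5.1). These bounds hold for every scoring function, including the three in [1].

## 2 Collective Action With Partial Knowledge

### 2.1 Group fairness for classification

Let $\mathcal X$ be a set of $K$ profiles. The minority ($A=1$) is a fraction $\beta\in(0,1/2]$ of the population. The feature distributions of the majority and minority are $p$ and $q$. Their label probabilities are
$$\mathbb P(Y=1\mid x,A=0)=\eta(x)=\frac{1+R\,t(x)}2,\qquad \mathbb P(Y=1\mid x,A=1)=\zeta(x).$$
The vector $t\in[-1,1]^{\mathcal X}$ is unknown. The constant $R\in(0,1]$ is known, and $R=1$ places no restriction on $\eta$.

Write $d(x)=p(x)-q(x)$. As in [1], fairness is measured with the true labels:
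$$\mathrm{SP}(h)=\Big|\sum_x d(x)h(x)\Big|,$$
$$\mathrm{EqOd}(h)=\frac12\sum_{z=0,1}\big|\mathbb P(h=1\mid A=0,Y=z)-\mathbb P(h=1\mid A=1,Y=z)\big|.$$

### 2.2 Relabeling as a choice of thresholds

The collective is a random fraction $\alpha$ of the minority. With upward flips (from 0 to 1), it can move the reported positive rate $\zeta'(x)$ anywhere in $[\zeta(x),\zeta(x)+\alpha(1-\zeta(x))]$. If downward flips are allowed too, the left endpoint becomes $(1-\alpha)\zeta(x)$. We cover both cases. An *action* is a choice of $\zeta'(x)$ for every $x$.

The firm does not see $A$. It deploys the Bayes classifier of the reported distribution:
$$h(x)=\mathbf 1\{(1-\beta)p(x)R\,t(x)+\beta q(x)(2\zeta'(x)-1)>0\}.$$
When $p(x)>0$, this reads
$$h(x)=\mathbf 1\{t(x)>\theta_x\},\qquad \theta_x=\frac{\beta q(x)(1-2\zeta'(x))}{(1-\beta)R\,p(x)}.$$
So the collective chooses a threshold $\theta_x$ from a known interval $[a_x,b_x]$, the *window* of $x$.

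Call $x$ *contested* if $p(x)>0$ and $-1\le a_x\le b_x<1$. Let $\mathcal X_c$ be the set of contested profiles. At any other profile, the collective can force at least one decision whatever $t$ is. Let $H_x\subseteq\{0,1\}$ be the set of decisions it can force there.

### 2.3 The minimax violation

The *design* consists of everything above except $t$, and the collective knows it. Throughout, we assume that for a constant $C$,
$$p(x),q(x)\le C/K\ \text{ for all }x,\qquad p(x)\ge 1/(CK)\ \text{ for }x\in\mathcal X_c.\tag{1}$$

A *strategy* is a possibly randomized map from $n$ independent labeled majority samples to an action. Define
$$\mathrm{SP}^*_n=\inf_{\text{strategies}}\ \sup_t\ \mathbb E\,\mathrm{SP}(h),$$
and define $\mathrm{EqOd}^*_n$ likewise. Both are nonincreasing in $n$. We impose no flip budget beyond the size of the collective, so our lower bounds also hold under any budget.

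Implied constants may depend on $C$, $R$, the degree $D$ and other fixed parameters, but never on $n$ or $K$. We write $u\ll v$ if $u/v\to0$ as $K\to\infty$.

## 3 Minority Collective Action With Randomized Thresholds

For $-1\le a\le b<1$, let
$$E_D(a,b)=\min_{\deg P\le D}\ \max\Big\{\max_{[-1,a]}|P|,\ \max_{[b,1]}|P-1|\Big\}.$$
This is the error of approximating a step when the window is ignored. Our model does not keep $t(x)$ out of the window. The next lemma shows that a random threshold achieves the same error nonetheless.

**Lemma 3.1.** *There are a polynomial $P$ of degree at most $D$ and a random variable $\theta\in[a,b]$ such that*
$$|\mathbb P(\theta<t)-P(t)|\le E_D(a,b)\qquad\text{for all }t\in[-1,1].$$

Split the signed parity gap as $G+U$, where
$$G=\sum_{x\in\mathcal X_c}d(x)h(x),\qquad U=\sum_{x\notin\mathcal X_c}d(x)h(x).$$
Let $g_-\le g_+$ be the extreme values of $G$ over all classifiers. Let $u_-\le u_+$ be the extreme values of $U$ subject to $h(x)\in H_x$. The strategy has three steps.

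1. **Randomize.** Independently at each contested profile, draw $\theta_x$ as in Lemma 3.1. Let $P_x$ be the corresponding polynomial.
2. **Predict.** Use repeated profiles in the sample to form an unbiased estimate $\hat G$ of $\sum_{x\in\mathcal X_c}d(x)P_x(t(x))$ (Lemma C.2).
3. **Offset.** Force decisions on the remaining profiles so that $U$ is as close as possible to the projection of $-\hat G$ onto $[u_-,u_+]$.

Upward flips on a profile with $p(x)>q(x)$ move the gap in the majority's favor. Step 1 makes such flips on purpose, because a predictable gap can be offset.

The strategy never estimates the majority's label at an individual profile. When $n=o(K)$, almost all profiles are unseen, and in the worst case their labels cannot be guessed better than by chance.

## 4 The Value of Majority Samples

**Statistical parity.** Define
$$F=\max\{0,\ g_++u_-,\ -g_--u_+\},\qquad V_D=\sum_{x\in\mathcal X_c}|p(x)-q(x)|\,E_D(a_x,b_x).$$
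Up to $O(1/K)$, the floor $F$ is the worst-case violation of a collective that knows $t$. The term $V_D$ measures the cost of not knowing $t$.

**Theorem 4.1.** *For every design satisfying (1) and all $1\le D\le n\le K$,*
$$\max\{F,V_D\}-O\!\Big(\frac{n^{D+1}}{K^D}\Big)\ \le\ \mathrm{SP}^*_n\ \le\ \max\{F,V_D\}+O\!\Big(\sqrt{\frac{K^{D-1}}{n^D}}\Big).$$
*In particular, $\mathrm{SP}^*_n=\max\{F,V_D\}+o(1)$ whenever $K^{1-1/D}\ll n\ll K^{1-1/(D+1)}$.*

**Equalized odds.** Matching two rates requires control over both. We study a family in which the collective has this control, so that missing knowledge is its only obstacle. Write $p_z$ and $q_z$ for the two groups' feature distributions given $Y=z$.

**Definition 4.2.** Fix $\kappa,w\in(0,1)$ and $R\le(1-\kappa)/(1+\kappa)$, and put $\Delta=1-\kappa$. A design is *symmetric* if the following hold.

1. The majority is uniform on $K/2$ contested profiles. Each has window $[-w,w]$ and $q_0(x)=q_1(x)=\kappa p(x)$.
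2. On each remaining (*private*) profile, the collective can force either decision, and $q_z(x)\le C/K$.
3. Let $Z$ be the convex hull of the vectors $\sum_{x\text{ private}}(q_0(x),q_1(x))h(x)$ over all $h$. For every $t$ and $h$, the vector with coordinates $G_z=\sum_{x\in\mathcal X_c}(p_z(x)-q_z(x))h(x)$ lies in $Z$.

Condition 3 lets a collective that knows $t$ reach $\mathrm{EqOd}=O(1/K)$. Symmetric designs with only upward flips exist for all $\alpha\in(0,1)$, $\beta$ and $w$, with suitably small $\kappa$ and $R$ (Appendix A).

Write $E_D(w)=E_D(-w,w)$. A symmetric design has $F=0$ and $V_D=\Delta E_D(w)$. Symmetry also gives $E_D(w)=E_{D-1}(w)$ for even $D\ge2$.

**Theorem 4.3.** *For every symmetric design and all $2\le D\le n\le K$,*
$$\Delta E_D(w)-O\!\Big(\frac{n^{D+1}}{K^D}+\frac1{\sqrt K}\Big)\ \le\ \mathrm{EqOd}^*_n\ \le\ \Delta E_{D-1}(w)+O\!\Big(\Big(\frac{K^{D-1}}{n^D}\Big)^{1/4}\Big).$$
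*For even $D$ and $K^{1-1/D}\ll n\ll K^{1-1/(D+1)}$, it follows that $\mathrm{EqOd}^*_n\to\Delta E_D(w)$.*

The first steps of the staircase for symmetric designs are as follows.

| Majority samples | Limit of $\mathrm{SP}^*_n$ | Value at $w=1/2$ | Same limit for $\mathrm{EqOd}^*_n$ if |
|---|---|---|---|
| $1\ll n\ll K^{2/3}$ | $\Delta\frac{1-w}{2(1+w)}$ | $\Delta/6$ | $n\gg K^{1/2}$ |
| $K^{2/3}\ll n\ll K^{4/5}$ | $\Delta E_3(w)$ | $\approx0.043\,\Delta$ | $n\gg K^{3/4}$ |

The first row resembles the plateau observed in [1]: for SP, a large constant number of samples is nearly as good as $K^{0.66}$. Here, though, the plateau lies strictly above what full knowledge achieves.

**Corollary 4.4.** *Fix the parameters of a symmetric design and $0<\varepsilon<\Delta E_1(w)$, with $\varepsilon\ne\Delta E_D(w)$ for all $D$. Let $D_\varepsilon$ be the least $D$ with $\Delta E_D(w)<\varepsilon$. As $K\to\infty$:*

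- *The least $n$ with $\mathrm{SP}^*_n\le\varepsilon$ is $\Theta(K^{1-1/D_\varepsilon})$.*
- *The least $n$ with $\mathrm{EqOd}^*_n\le\varepsilon$ is $\Omega(K^{1-1/D_\varepsilon})$ and $O(K^{1-1/(D_\varepsilon+1)})$.*

*Moreover, $D_\varepsilon\sim\ln(1/\varepsilon)/\operatorname{artanh}w$ as $\varepsilon\to0$.*

The length of a window is proportional to $\alpha$. The size of the collective thus enters the *exponent* of the number of majority samples it needs.

## 5 Limitations of Ranking and of Small Samples

**Ranking rules.** The methods of [1] assign a score to each profile and flip members' labels upward in order of score until a budget is spent. Consider a symmetric design with upward flips. Contested profiles above the cutoff get threshold $-w$, and those below it get $w$.

A strict ranking leaves at most one profile in between. If members tied at the cutoff are selected at random, all tied contested profiles share a third threshold. The next result covers both cases. It lets the scores and the budget depend on the sample, and it allows any action on private profiles.

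**Proposition 5.1.** *In a symmetric design, the following lower bounds hold for the worst-case expected violation of both SP and EqOd.*

*(a) A strategy with $\theta_x\in\{-w,w\}$ at all but one contested profile has violation at least $\Delta/4-O(n/K+K^{-1/2})$.*

*(b) Fix $D\ge1$ and let $n\ll K^{1-1/(D+1)}$. A strategy whose actions each use at most three distinct thresholds on $\mathcal X_c$ has violation at least $c_w\Delta/D-o(1)$. Here $c_w>0$ depends only on $w$.*

The optimal violation decays exponentially in $D$, while that of a ranking rule decays no faster than $1/D$. Taking the largest $D<c_w\Delta/\varepsilon$ shows that ranking needs $K^{1-O(\varepsilon)}$ samples to guarantee a small violation $\varepsilon$.

**Collectives without private profiles.** The sublinear guarantee for EqOd does not extend to all designs.

**Proposition 5.2.** *For every $\alpha\in(0,1)$ and $\beta$, there are a design with $p=q$ and upward flips, a prior on $t$, and a constant $c>0$ with the following property. A collective that knows $t$ achieves expected EqOd violation $O(K^{-1/2})$. Every strategy with $n$ samples has expected violation at least $c-O(n/K+K^{-1/2})$.*

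## 6 Related Work

The closest work is [1], which introduces the setting and studies partial knowledge experimentally. Its impossibility result concerns logistic regression on a four-cluster distribution and does not involve the collective's sample size. Hardt et al. [2] introduced algorithmic collective action against Bayes classifiers. Gauthier et al. [3] and Battiloro et al. [4] give finite-sample success guarantees for particular strategies. The erasure guarantee of [3] requires enough data to learn the best label at every transformed profile, and its staircase curves are functions of the collective's size. We know of no earlier minimax bound on the majority data needed for user-side fairness.

Our tools come from functional estimation. The duality between polynomial approximation and moment-matching priors appears in [5, 6]. Lower bounds from matched collision statistics appear in [7], and exponents of the form $1-1/D$ arise in [8, 9]. Lee and Valiant [10] estimate the fraction of coins with bias above $1/2$, using adaptive tosses and a promised gap around the threshold. A recent preprint [11] studies minimax rates for threshold metrics from few answers.

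In these estimation problems the functional is given. A collective partly chooses its functional, and Lemma 3.1 shows that control over a window can replace a promised gap without increasing the approximation error.

Randomized thresholds are familiar in firm-side post-processing [12]. Eremenko and Yuditskii [13, 14] describe the extremal polynomials that we use. We give a direct proof of the one property of their shape that we need.

## 7 Conclusion

Against a Bayes classifier on many profiles, majority samples improve worst-case fairness in discrete steps, and polynomial approximation gives the step heights. Randomized flipping attains these heights, while ranking in general does not.

Our upper bounds use known feature distributions and do not optimize prediction error or the number of flips. Our lower bounds assume no smoothness across profiles, so they do not conflict with the experiments in [1]. The exact EqOd value for odd $D$ remains open.

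# Appendix

## A Examples of Symmetric Designs

Let $4$ divide $K$. In both examples, $q$ spreads mass $\kappa$ uniformly over the majority's $K/2$ profiles and mass $\Delta$ uniformly over the private profiles. The private profiles form two equal groups.

**Flips in both directions.** Let $\alpha=1$. Take $\zeta=1/2$ on the majority's profiles, and $\zeta=0$ and $\zeta=1$ on the two private groups. Then $Z=[0,\Delta]^2$, so Condition 3 follows from (2) below. The window has $w=\beta\kappa/((1-\beta)R)$. For instance, $\beta=2/5$, $\kappa=1/3$ and $R=1/2$ give $w=4/9$.

**Upward flips only.** Let $\alpha\in(0,1)$, and take $\zeta=\zeta_0:=(1-\alpha)/(2-\alpha)$ on the majority's profiles. The reported rate then ranges over $[\zeta_0,1-\zeta_0]$, so
$$w=\frac{\beta\kappa(1-2\zeta_0)}{(1-\beta)R}.$$
Give the private groups the rates $\zeta_0\pm\delta$, where $0<\delta<\min\{\zeta_0,\frac12-\zeta_0\}$. Both rates are below $1/2$. Both can be raised to at least $1-\zeta_0-(1-\alpha)\delta>1/2$, so either decision can be forced.

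The minority's base rate is $\zeta_0$, which gives $q_z=\kappa p$ on the majority's profiles. The set $Z$ is the parallelogram generated by
$$v_\pm=\frac\Delta2\Big(1\mp\frac{\delta}{1-\zeta_0},\ 1\pm\frac\delta{\zeta_0}\Big),\qquad v_++v_-=(\Delta,\Delta).$$
The cone spanned by $v_\pm$ does not depend on $\kappa$ or $R$, and its interior contains $(1,1)$.

Let $\kappa,R\to0$ in the ratio that gives the desired $w$. Then $(p_0-q_0,p_1-q_1)(x)/p(x)\to(1,1)$, uniformly in $t$ and $x\in\mathcal X_c$. For small $\kappa$ and $R$, we can therefore write
$$(p_0-q_0,p_1-q_1)(x)=s_xv_++s'_xv_-,\qquad s_x,s'_x\ge0.$$
These vectors sum to $(\Delta,\Delta)$, so $\sum s_x=\sum s'_x=1$. Every subset sum lies in $Z$, which is Condition 3.

## B Preliminaries

**Chebyshev's alternation theorem.** Let $\chi$ be continuous on an infinite compact set $J\subset\mathbb R$. Let $P$ be its best uniform approximation of degree at most $D$, with error $E$. There are points $t_0<\dots<t_{D+1}$ in $J$ at which $P-\chi$ takes the values $\pm E$ with alternating signs.

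**The symmetric error** [13, Theorem 1 and the remark after it]. Rescaling from the sign function to a step of height one gives, as $m\to\infty$,
$$E_{2m+1}(w)=E_{2m+2}(w)\sim\frac{1-w}{2\sqrt{\pi wm}}\Big(\frac{1-w}{1+w}\Big)^m.$$

**Variance of U-statistics** [15]. Average a symmetric kernel of order $j$ over all $j$-subsets of $n\ge j$ i.i.d. samples. The variance is $O_j(\sum_{k=1}^jv_k/n^k)$, where $v_k$ is the variance of the kernel's conditional expectation given $k$ arguments.

## C Theoretical Results and Proofs

### C.1 Random thresholds and indistinguishable priors

For $a<b$, let $\chi$ equal 0 on $[-1,a]$ and 1 on $[b,1]$.

**Proof of Lemma 3.1.** Put $E=E_D(a,b)$. If $a=b$ or $D=0$, then $E=1/2$, and $P=1/2$ works with any $\theta$.

Otherwise $0<E<1/2$. The upper bound comes from a line of small positive slope through $(\frac{a+b}2,\frac12)$. The lower bound holds because a polynomial equal to 1 on $[b,1]$ is constant.

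Let $P$ be optimal, let $e=P-\chi$, and take alternation points $t_0<\dots<t_{D+1}$. We claim that $P$ is nondecreasing on $[a,b]$. Suppose instead that $P'<0$ somewhere in $(a,b)$. Then each interval $(t_i,t_{i+1})$ contains a point where $P'$ has the sign of $e(t_{i+1})$:

- If $t_i$ and $t_{i+1}$ lie on the same side of the window, this follows from the mean value theorem.
- If they lie on opposite sides, then $P(t_{i+1})-P(t_i)\ge1-2E>0$. So $P'$ is positive somewhere between them. By assumption it is also negative somewhere between them.

Thus $P'$ alternates in sign at $D+1$ points and has at least $D$ zeros. This is impossible for a nonzero polynomial of degree at most $D-1$, which proves the claim.

Now define
$$f(t)=\begin{cases}0,&t\le a,\\ \min\{1,\max\{0,P(t)\}\},&a<t\le b,\\ 1,&t>b.\end{cases}$$
This function is nondecreasing and left-continuous. Hence $f(t)=\mathbb P(\theta<t)$ for a random variable $\theta\in[a,b]$. On $(a,b]$ we have $-E\le P(a)\le P(t)\le P(b)\le1+E$, so $|f-P|\le E$. On the rest of $[-1,1]$, the same bound holds by the definition of $E$. ∎

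**Lemma C.1.** *Let $D\ge1$ and $\epsilon>0$. There are probability measures $\mu^0,\mu^1$ on $[-1,a]\cup(b,1]$ with equal first $D$ moments and*
$$\mu^1((b,1])-\mu^0((b,1])\ge2E_D(a,b)-\epsilon.$$
*If $a=-b$, both can be chosen with mean zero.*

**Proof.** Take $b'\in(b,1)$. Set $a'=-b'$ if $a=-b$, and $a'=a$ otherwise. Let $P$, $\chi$, $e$ and $t_0,\dots,t_{D+1}$ be as above for the window $[a',b']$.

The divided-difference weights $\lambda_i\propto1/\prod_{j\ne i}(t_i-t_j)$ alternate in sign and annihilate polynomials of degree at most $D$. Scale them so that $\sum|\lambda_i|=2$ and $\lambda_ie(t_i)<0$. The positive and negative parts of $\sum\lambda_i\delta_{t_i}$ are then probability measures $\mu^1,\mu^0$ with equal first $D$ moments. Moreover,
$$\mu^1((b,1])-\mu^0((b,1])=\sum_i\lambda_i\chi(t_i)=-\sum_i\lambda_ie(t_i)=2E_D(a',b').$$

As $b'\downarrow b$, the optimal polynomials stay bounded on $[\frac{1+b}2,1]$, so a subsequence converges. By continuity, the limit has error at most $\lim E_D(a',b')$ for the window $[a,b]$. Hence $\lim E_D(a',b')\ge E_D(a,b)$, and it suffices to take $b'$ close to $b$.

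If $a=-b$, replace $\mu^1$ by the average of $\mu^1$ and the reflection of $\mu^0$. Replace $\mu^0$ by the reflection of this average. The moments still agree, the means are zero, and the displayed difference is unchanged. ∎

### C.2 What the sample reveals

Put $r=(K^{D-1}/n^D)^{1/2}$. If $n\le K$, then $r\ge K^{-1/2}$.

**Lemma C.2.** *Let $1\le D\le n\le K$. For $x\in\mathcal X_c$, let $Q_x$ be a known polynomial of degree at most $D$ with $\max_{[-1,1]}|Q_x|=O(1/K)$. Then $\sum_{x\in\mathcal X_c}Q_x(t(x))$ has an unbiased estimator with variance $O(r^2)$, uniformly in $t$.*

**Proof.** Write $Q_x(t)=\sum_jc_j(x)t^j$. Equivalence of norms in fixed degree gives $c_j(x)=O(1/K)$. The term $j=0$ is known.

For a sample $(x_i,y_i)$, put $\sigma_i=(2y_i-1)/R$, so that $\mathbb E[\sigma_i\mid x_i]=t(x_i)$. For $1\le j\le D$, use the U-statistic with kernel
$$\sum_{x\in\mathcal X_c}c_j(x)\prod_{i=1}^j\frac{\sigma_i\mathbf 1\{x_i=x\}}{p(x)}.$$
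Its mean is $\sum_xc_j(x)t(x)^j$. Conditioning on $k\ge1$ arguments replaces each other factor by $t(x)$. At most one summand is then nonzero, so (1) gives
$$v_k\le R^{-2k}\sum_{x\in\mathcal X_c}c_j(x)^2p(x)^{-k}=O(K^{k-1}).$$
The variance is $O(\sum_{k\le j}K^{k-1}/n^k)$, which is $O(r^2)$ since $n\le K$. Sum these estimators over $j$. ∎

**Lemma C.3.** *Suppose two product priors on $t$ have the same first $D$ moments at every profile. Then the two laws of the sample are within total variation distance $n^{D+1}(C/K)^D$. So are the two laws of any strategy's action.*

**Proof.** The sequence of sampled profiles has the same law under both priors. Condition on a sequence in which no profile occurs more than $D$ times. The probability of any label sequence is a product over $x$ of expectations of polynomials in $t(x)$ of degree at most $D$. It is therefore the same under both priors.

Some profile occurs more than $D$ times with probability at most $\binom n{D+1}\sum_xp(x)^{D+1}\le n^{D+1}(C/K)^D$. Finally, applying a strategy cannot increase total variation distance. ∎

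### C.3 Statistical parity

**Proof of Theorem 4.1.** *Upper bound.* Use the strategy of Section 3. Each $P_x$ is bounded by $3/2$, so Lemma C.2 applies to $Q_x=d(x)P_x$ and gives $\operatorname{Var}\hat G=O(r^2)$. Independence of the thresholds gives $\operatorname{Var}G=O(1/K)$. Lemma 3.1 gives $|\mathbb EG-\mathbb E\hat G|\le V_D$.

Let $u$ be the projection of $-\hat G$ onto $[u_-,u_+]$. Changing one decision moves $U$ by at most $C/K$, so the collective can force $|U-u|\le C/K$. We claim that
$$|G+u|\le\max\{F,|G-\hat G|\}.$$
This is clear if $u=-\hat G$. If $-\hat G<u_-$, then $G-\hat G<G+u\le g_++u_-\le F$. The remaining case is symmetric. Consequently,
$$\mathrm{SP}(h)\le\max\{F,V_D\}+|G-\mathbb EG|+|\hat G-\mathbb E\hat G|+C/K.$$
Taking expectations proves the bound. A collective that knows $t$ can use $\hat G=G$ and achieve $F+C/K$.

*Lower bound by $F$.* On contested profiles, set $t(x)=1$ if $d(x)>0$ and $t(x)=-1$ otherwise. Then $G=g_+$ under every action.

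On the other profiles, set $t(x)=1$ if $H_x=\{1\}$ and $t(x)=-1$ otherwise. Every action then gives $h(x)\in H_x$. Indeed, when $p(x)>0$, the case $H_x=\{1\}$ implies $b_x<1$, and the case $H_x=\{0\}$ implies $a_x\ge-1$. When $p(x)=0$, the action alone determines $h(x)$.

Hence $G+U\ge g_++u_-$. Reversing $t$ on the contested profiles gives $G+U\le g_-+u_+$. Thus $\mathrm{SP}^*_n\ge F$, even if $t$ is known.

*Lower bound by $V_D$.* Take $\mu^0_x,\mu^1_x$ from Lemma C.1 for each contested window. For $s\in\{0,1\}$, define a product prior as follows. Draw $t(x)$ from $\mu^s_x$ if $d(x)\ge0$, and from $\mu_x^{1-s}$ if $d(x)<0$. Set $t=0$ outside $\mathcal X_c$.

Under either prior, each contested decision equals $\mathbf 1\{t(x)>b_x\}$, whatever the action. Since $\sum|d(x)|\le2$,
$$\mathbb E_1G-\mathbb E_0G\ge2V_D-2\epsilon.$$
The quantity $U\in[-1,1]$ is the same function of the action under both priors. Lemma C.3 gives $|\mathbb E_1U-\mathbb E_0U|\le2n^{D+1}(C/K)^D$. Therefore
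$$\max_s\mathbb E_s|G+U|\ge\tfrac12\big(\mathbb E_1[G+U]-\mathbb E_0[G+U]\big)\ge V_D-\epsilon-n^{D+1}(C/K)^D.$$
The supremum over $t$ is at least the average under any prior. Letting $\epsilon\to0$ finishes the proof. ∎

### C.4 Equalized odds

In a symmetric design, let $\bar\eta=\sum_xp(x)\eta(x)$. On contested profiles, the differences $d_z=p_z-q_z$ are
$$d_1=p\Big(\frac{\eta}{\bar\eta}-\kappa\Big),\qquad d_0=p\Big(\frac{1-\eta}{1-\bar\eta}-\kappa\Big).$$
Both ratios are at least $(1-R)/(1+R)\ge\kappa$. Thus
$$0\le d_z(x)=O(1/K),\qquad\sum_{x\in\mathcal X_c}d_z(x)=\Delta.\tag{2}$$

Put $W_z=\sum_{x\text{ private}}q_z(x)h(x)$, so that $\mathrm{EqOd}=\frac12\sum_z|G_z-W_z|$. We have $\frac12(d_0+d_1)=p\cdot(\Delta+O(|\bar\eta-\frac12|))$. The triangle inequality now gives
$$\mathrm{EqOd}\ge L-O(|\bar\eta-\tfrac12|),\qquad L:=\Big|\Delta\sum_xp(x)h(x)-W\Big|,\tag{3}$$
where $W=\frac12(W_0+W_1)$.

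The SP violation equals $L$ with $W=\sum_{x\text{ private}}q(x)h(x)$ instead. In both cases $W\in[0,1]$ depends only on the action, which is all that our lower bounds use. Under a product prior with mean zero, $\mathbb E|\bar\eta-\frac12|=O(K^{-1/2})$.

**Proof of Theorem 4.3.** *Lower bound.* Draw the $t(x)$ independently from one of the two mean-zero measures in Lemma C.1. The expectations of $\sum ph$ under the two priors differ by at least $2E_D(w)-\epsilon$. Those of $W$ differ by at most $n^{D+1}(C/K)^D$. As in C.3, one prior has
$$\mathbb EL\ge\Delta E_D(w)-\epsilon-n^{D+1}(C/K)^D.$$
Apply (3) and let $\epsilon\to0$.

*Upper bound.* We may assume $r\le1$. Draw independent thresholds from Lemma 3.1 with degree $D-1$, and let $P$ be the polynomial. Put $m_z=\sum_{x\in\mathcal X_c}d_z(x)P(t(x))$. By (2),
$$|\mathbb EG_z-m_z|\le\Delta E_{D-1}(w),\qquad\operatorname{Var}G_z=O(1/K).$$
With $B_0=\sum p\,P(t)$ and $B_1=\sum p\,\eta\,P(t)$, we have
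$$m_1=\frac{B_1}{\bar\eta}-\kappa B_0,\qquad m_0=\frac{B_0-B_1}{1-\bar\eta}-\kappa B_0.$$
Lemma C.2 estimates $\bar\eta$, $B_0$ and $B_1$, since each involves degree at most $D$. Clip the estimate of $\bar\eta$ to $[\frac{1-R}2,\frac{1+R}2]$ and substitute. This gives estimates with $\mathbb E(\hat m_z-m_z)^2=O(r^2)$.

Let $Z'$ be the intersection of $Z$ with the closed axis-parallel square of center $(\hat m_0,\hat m_1)$ and half-side $\ell=\Delta E_{D-1}(w)+\sqrt r$. By Chebyshev's inequality and Condition 3, $(G_0,G_1)\in Z'$ with probability $1-O(r)$.

If $Z'$ is empty, act arbitrarily on private profiles. Otherwise, let $c$ be the center of the smallest axis-parallel rectangle containing $Z'$. Its half-sides $\ell_0,\ell_1$ are at most $\ell$.

We claim that $c\in Z'$. If not, convexity and compactness give a vector $v$ with $\langle v,s-c\rangle>0$ for all $s\in Z'$. Say $|v_0|\ell_0\ge|v_1|\ell_1$. Since $Z'$ touches every side of the rectangle, some $s\in Z'$ has $v_0(s_0-c_0)=-|v_0|\ell_0$. For this point $\langle v,s-c\rangle\le0$, a contradiction.

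Hence $c=\sum_{x\text{ private}}\xi_x(q_0(x),q_1(x))$ for some $\xi_x\in[0,1]$. A vertex of this solution polytope has at most two fractional coordinates. Rounding them gives forceable decisions with $|W_z-c_z|=O(1/K)$.

Whenever $(G_0,G_1)\in Z'$, we have $|G_z-c_z|\le\ell$ for both $z$. Since the violation never exceeds 1, its expectation is at most $\ell+O(r)$. ∎

**Proof of Corollary 4.4.** The assumptions give $D_\varepsilon\ge3$ and $\Delta E_{D_\varepsilon}(w)<\varepsilon<\Delta E_{D_\varepsilon-1}(w)$.

For the lower bounds, apply both theorems with $D=D_\varepsilon-1$ and $n$ a small constant multiple of $K^{1-1/D_\varepsilon}$. Then use monotonicity in $n$. For the upper bounds, take $n$ a large constant multiple of $K^{1-1/D}$, with $D=D_\varepsilon$ in Theorem 4.1 and $D=D_\varepsilon+1$ in Theorem 4.3. Finally, Appendix B gives $\ln E_D(w)\sim-D\operatorname{artanh}w$. ∎

### C.5 Ranking rules

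**Proof of Proposition 5.1.** We bound $\mathbb EL$ and apply (3).

(a) Draw the $t^0(x)$ independently and uniformly from $\{-w,w\}$. Let $t^1=t^0+\epsilon$, where $0<\epsilon<1-w$. Couple the two samples so that they agree with probability at least $1-n\epsilon$, and give both runs the same internal randomness.

When the samples agree, so do the actions. Then $h^1\ge h^0$, with strict inequality wherever $\theta_x=t^0(x)$. On this event,
$$L^0+L^1\ge\Delta\sum_{x\in\mathcal X_c}p(x)\mathbf 1\{\theta_x=t^0(x)\}.$$
In run 0, all but at most $n+1$ contested profiles are unseen and have $\theta_x\in\{-w,w\}$. Given the sample and action, each of them satisfies $\theta_x=t^0(x)$ with probability $1/2$. Hence
$$\mathbb EL^0+\mathbb EL^1\ge\Delta\Big(\frac12-\frac{n+1}K-n\epsilon\Big).$$
The error term in (3) has mean $O(K^{-1/2}+\epsilon)$ in both runs. Let $\epsilon\to0$.

(b) For $j>D$ and each sign, let $t(x)=\cos\varphi_x$, where the $\varphi_x$ are independent with density $(1\pm\cos j\varphi)/\pi$ on $[0,\pi]$. For $k\le D$, the function $\cos^k\varphi$ is orthogonal to $\cos j\varphi$. All these priors therefore share their first $D$ moments with the reference prior in which $\varphi_x$ is uniform. In particular, they have mean zero.

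Suppose an action uses threshold $\cos\psi_i$, with $\psi_i\in[0,\pi]$, on majority mass $\nu_i$ for $i=1,2,3$. Put $S_j=\sum_i\nu_i\sin j\psi_i$. An unseen profile with threshold $\cos\psi$ is accepted with probability $\psi/\pi\pm\sin(j\psi)/(j\pi)$. Thus
$$\mathbb E\Big[\Delta\sum ph-W\ \Big|\ \text{sample, action}\Big]=T\pm\frac{\Delta S_j}{j\pi}+O(n/K),$$
where $T=\Delta\sum_i\nu_i\psi_i/\pi-W$ depends only on the action.

Apply Jensen's inequality, pass to the reference prior by Lemma C.3, and average over the two signs. This shows that the worst-case violation is at least
$$\frac{\Delta}{j\pi}\,\mathbb E_{\rm ref}|S_j|-o(1).\tag{4}$$

It remains to find a good $j$. Let $N=48D\lceil(1-w^2)^{-1/2}\rceil$. The Fejér kernel
$$\Phi(u)=\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)\cos ju=\frac{\sin^2(Nu/2)}{N\sin^2(u/2)}$$
is nonnegative and has $\Phi(0)=N$. All thresholds lie in $[-w,w]$, so $\sin^2\frac{\psi_i+\psi_k}2\ge1-w^2$. Using $\sum\nu_i^2\ge1/3$, we obtain
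$$\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)S_j^2=\frac12\sum_{i,k}\nu_i\nu_k\big[\Phi(\psi_i-\psi_k)-\Phi(\psi_i+\psi_k)\big]\ge\frac N6-\frac1{2N(1-w^2)}\ge\frac N{12}.$$
Since $S_0=0$ and $|S_{-j}|=|S_j|\le1$, every such action satisfies
$$\sum_{D<j<N}|S_j|\ge N/24-D\ge N/48.$$
Some $j$ in this range therefore has $\mathbb E_{\rm ref}|S_j|\ge1/48$. By (4), the violation is at least $\Delta/(48\pi N)-o(1)$. ∎

### C.6 Collectives without private profiles

**Proof of Proposition 5.2.** Let $p=q$ be uniform, $R=1$, and $\zeta=(1-\alpha)/(2-\alpha)$. Every window is $[-w,w]$, with $w=\beta(1-2\zeta)/(1-\beta)\in(0,1)$.

The minority's true and false positive rates both equal $\sum ph$. This number is a convex combination of the majority's two rates. Hence
$$\mathrm{EqOd}(h)=\frac{|\operatorname{Cov}_p(t,h)|}{4\bar\eta(1-\bar\eta)}.$$

Put $v=w/2$ and $m=v/(1+v)$. Draw the $t(x)$ independently with a uniform sign, and with $|t(x)|=1$ with probability $m$ and $|t(x)|=v$ otherwise. The event $\bar\eta\notin[\frac14,\frac34]$ has exponentially small probability, so it does not affect the bounds below. Also, $\mathbb E|\sum pt|\le K^{-1/2}$.

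A collective that knows $t$ can have exactly the profiles with $t(x)\in\{1,-v\}$ accepted. The variables $t(x)h(x)$ are then independent, with mean $m/2-(1-m)v/2=0$. Its expected violation is $O(K^{-1/2})$.

For a strategy with $n$ samples, condition on the sample and action. At an unseen profile, every $\theta\in[-w,w]$ gives $\mathbb E[t\,\mathbf 1\{t>\theta\}]\ge m/2$. Hence
$$\mathbb E\operatorname{Cov}_p(t,h)\ge m/2-O(n/K+K^{-1/2}).$$
Since $4\bar\eta(1-\bar\eta)\le1$, the claim follows with $c=m/2=w/(4+2w)$. ∎
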